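# The Value of Feedback in Worst-Case Maximization of Pointwise Submodular Functions With Budget Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a worst-case policy for budgeted pointwise submodular maximization gains by observing the states of its items. The answer is governed by the number $q$ of states. For any cost function, some set chosen in advance obtains a $1/(2q-1)$ fraction of the optimal adaptive utility, and no fraction above $1/q$ is possible. The fraction is exactly $1/q$ for a class of utilities that includes coverage and version space reduction. For that class with modular costs, $r$ batches obtain a $\Theta(\min\{1,r/q\})$ fraction. Our method also estimates the optimal utility under modular costs within a factor $O(q)$. We use this estimate to show that the best ratio of a deterministic polynomial-time policy, against the optimal policy with the same budget, is $\Theta(1/\sqrt q)$.

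## 1 Introduction

Suppose we deploy sensors on a budget, and each sensor may end up in one of several working conditions. Inspecting each sensor before placing the next lets us react to failures, but it is slow. Pool-based active learning has the same tension: we can wait for every label, or send all our queries to the annotators at once. In both cases we would like to know how much utility the waiting buys.

Cuong and Xu [1] model such tasks as *worst-case adaptive optimization with budget constraint*. An adversary chooses the states, and the utility is *pointwise submodular*. We study the *adaptivity gap* of this model, the ratio between the worst-case utilities of the best policy and the best fixed set. When states are drawn independently at random, the corresponding gap is a small constant [6, 7]. To our knowledge, the question has not been considered for the model of [1].

We prove that the gap is at most $2q-1$, where $q$ is the number of states. This holds for any number of items and any cost function. The gap can approach $q$ even for coverage with unit costs. For utilities that extend to submodular functions on item–state pairs, the gap is exactly $q$. For these utilities with modular costs, $\Theta(q)$ batches are necessary and sufficient for a constant fraction of the optimum.

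These results also settle a computational question. It is shown in [1] that one of two greedy policies attains a $\frac12(1-1/e)$ fraction of the optimum. However, no efficient way of telling which one is given, and the algorithm proposed there is compared with an optimum that has half the budget. We prove that, at equal budgets, no efficient deterministic policy has a ratio independent of $q$. We give a policy with ratio $(1-1/\sqrt e)/(\sqrt q+1)$ and show that $1/\sqrt q$ cannot be beaten.

## 2 Worst-case Optimization with Limited Feedback

We use the framework of [1]. There is a set $\mathcal X$ of $n$ items and a set $\mathcal Y$ of $q\ge2$ states. Every function $h:\mathcal X\to\mathcal Y$ is a possible *realization*, and we identify $h$ with its set of pairs $(x,h(x))$. A *partial realization* $\mathcal D\subseteq\mathcal X\times\mathcal Y$ has at most one pair per item, and $X_{\mathcal D}$ is its set of items. The restriction of $h$ to $S\subseteq\mathcal X$ is written $h|_S$.

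We are given a utility $f(S,h)\ge0$ with $f(\emptyset,h)=0$, a cost $c:2^{\mathcal X}\to\mathbb R_{\ge0}$ with $c(\emptyset)=0$, and a budget $K>0$. A set $S$ is *feasible* if $c(S)\le K$. A deterministic policy $\pi$ selects items one by one and sees the state of each. It is feasible if its final set $x^\pi_h$ is feasible under every $h$. Define

$$f_{\rm worst}(\pi)\triangleq\min_h f(x_h^\pi,h),\qquad f_{\rm worst}(S)\triangleq\min_h f(S,h).$$

Let $\mathrm{OPT}$ be the largest worst-case utility of a feasible policy. An *$r$-batch policy* selects at most $r$ disjoint sets in turn, and sees the states in each set only after selecting all of it. Let $\mathrm{OPT}_r$ be the optimum over feasible $r$-batch policies. Thus $\mathrm{OPT}_1$ is the value of the best fixed set, and the adaptivity gap is $\mathrm{OPT}/\mathrm{OPT}_1$.

## 3 General Cost Setting

In this section the cost function is arbitrary. All proofs are in the supplementary material.

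### 3.1 Assumptions on the Utility Function

Throughout the paper we make the three assumptions of [1]. The first is *minimal dependency*: $f(S,h)$ is determined by $h|_S$. We may therefore treat $f$ as a function of partial realizations, and write $f(A\mid B)\triangleq f(A\cup B)-f(B)$. The other two, *pointwise monotonicity* and *pointwise submodularity*, then say that

$$f(e\mid A)\ge f(e\mid B)\ge0$$

whenever $A\subseteq B$, $e\notin B$, and $B\cup\{e\}$ is a partial realization. Algorithms access $f$ through an oracle on partial realizations, whose values are rationals of polynomial length.

Some results use a stronger property.

**Definition 1** (Joint Submodularity). *A utility is jointly submodular if it agrees on partial realizations with a monotone submodular function $F:2^{\mathcal X\times\mathcal Y}\to\mathbb R_{\ge0}$.*

This is a real restriction. Take two items $x,x'$ with states $0,1$. Let $f=1$ on all nonempty partial realizations, except that $f(\{(x,0),(x',0)\})=2$. The three assumptions hold. In the sequence $(x,0),(x',1),(x,1),(x',0)$, each pair has zero gain given its predecessor. An extension $F$ would therefore have value $1$ on the four pairs together, contradicting monotonicity.

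### 3.2 Balanced Simulation and Theoretical Results

To turn a policy into a set, we run it with invented states and keep the items it selects. The invented states must be nearly the worst ones for the final set, although that set is not yet known. Answering with the state of least immediate gain fails, because a slightly more valuable state may be shared by many later items.

We instead measure gains against a *random* partial realization. Suppose distinct items $x_1,x_2,\dots$ are presented in turn, and let $S_i=\{x_1,\dots,x_i\}$. We maintain random partial realizations $\emptyset=R_0\subseteq R_1\subseteq\cdots$, where $R_i$ uses only items of $S_i$. For $x\notin S_i$, let

$$m_i(x,y)\triangleq\mathbb E\,f((x,y)\mid R_i),\qquad \mu_i(x)\triangleq\min_y m_i(x,y).\tag{1}$$

When $x_i$ is presented, we set $g_i\triangleq\mu_{i-1}(x_i)$ and answer with a state $y_i$ that attains this minimum. We then form $R_i$ by adding at most one pair of $x_i$ to $R_{i-1}$, in such a way that

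$$\mathbb E\big[f((x_i,y)\mid R_{i-1})\,\mathbf 1\{(x_i,y)\in R_i\}\big]=g_i/q\qquad\text{for every }y\in\mathcal Y.\tag{2}$$

We call this a *balanced simulation*. The answer $y_i$ depends only on the distribution of $R_{i-1}$. It is therefore deterministic, and it need not agree with $R_i$.

**Theorem 1.** *For any cost function, the following hold.*

*(a) For every feasible policy $\pi$, there is a feasible set $S$ with $f_{\rm worst}(S)\ge f_{\rm worst}(\pi)/(2q-1)$. It can be found in deterministic polynomial time with one simulated run of $\pi$. In particular, $\mathrm{OPT}_1\ge\mathrm{OPT}/(2q-1)$.*

*(b) If $f$ is jointly submodular, then $\mathrm{OPT}_1\ge\mathrm{OPT}/q$.*

*(c) Even without joint submodularity, some random feasible set $S$ satisfies $\mathbb E f(S,h)\ge\mathrm{OPT}/q$ for every $h$.*

In parts (a) and (b) the adversary sees the set. In part (c) it sees only the distribution. The next theorem shows that (b) and (c) are optimal and that (a) is optimal within a factor below $2$. A *coverage utility* associates a set of points with each item–state pair, and measures the number or total weight of the points covered.

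**Theorem 2.** *For all $q\ge2$, $r\ge1$ and $\varepsilon>0$, there is a problem with a coverage utility, unit costs and $\mathrm{OPT}>0$ such that*

$$\mathrm{OPT}_r\le\big(1-(1-1/q)^r+\varepsilon\big)\,\mathrm{OPT}.$$

*In this problem, every random feasible set has expected utility at most $(1/q+\varepsilon)\,\mathrm{OPT}$ under some realization.*

## 4 Modular Cost Setting

We now assume $c(S)=\sum_{x\in S}c(x)$ with $c(x)>0$, and discard items that cost more than $K$. Call an item *cheap* if $c(x)\le K/2$. Let $a\triangleq\max_x f_{\rm worst}(\{x\})$ be the value of the best single item.

### 4.1 Policies with Few Batches

Since $1-(1-1/q)^r\le r/q$, Theorem 2 shows that a constant ratio needs $\Omega(q)$ batches. For jointly submodular utilities, this bound has the right order for every $r$.

**Theorem 3.** *If $f$ is jointly submodular and $c$ is modular, then $\mathrm{OPT}_r\ge\frac15\min\{1,r/q\}\,\mathrm{OPT}$.*

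### 4.2 A Greedy Set

Theorem 1(a) needs a policy to imitate. With modular costs we can instead drive the simulation greedily, as in Figure 1. The algorithm also returns a lower bound $\ell$ on the value of its output.

```
Balanced Greedy on a set Z of items:
S ← ∅;  L ← 0;  start a balanced simulation;
while S ≠ Z do
    Pick x ∈ Z \ S that maximizes μ(x)/c(x);
    if c(S) + c(x) > K then exit the loop;
    L ← L + μ(x);  S ← S ∪ {x};  present x to the simulation;
end
Let x° ∈ Z maximize f_worst({x°});
if L/q ≥ f_worst({x°}) then return S and ℓ = L/q;
else return {x°} and ℓ = f_worst({x°});
```

Figure 1: The balanced greedy algorithm. Here $\mu$ is the current function from (1). If $Z=\emptyset$, it returns $\emptyset$ and $\ell=0$.

**Theorem 4.** *On $Z=\mathcal X$, balanced greedy runs in deterministic polynomial time and returns a feasible set $S$ and a number $\ell$ with*

$$\ell\le f_{\rm worst}(S)\le\mathrm{OPT}\le2.32\,(q+1)\,\ell.$$

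### 4.3 An Efficient Policy for the Full Budget

Let $\delta(x\mid\mathcal D)\triangleq\min_y f((x,y)\mid\mathcal D)$. The cost-average policy $\pi_1$ of [1] repeatedly selects an affordable item that maximizes $\delta(x\mid\mathcal D)/c(x)$, where $\mathcal D$ is its observation so far. It can fail by overlooking one expensive item. The estimate $\ell$ lets us decide beforehand whether to take such an item. Define the policy $\pi_{\rm est}$ as follows.

1. Run balanced greedy on the cheap items to obtain $\ell$. This spends no budget.
2. If $a\ge\sqrt q\,\ell$, select the best single item.
3. Otherwise, run $\pi_1$ on the cheap items with budget $K$.

**Theorem 5.** *The policy $\pi_{\rm est}$ is feasible, runs in deterministic polynomial time, and satisfies*

$$f_{\rm worst}(\pi_{\rm est})\ge\frac{1-1/\sqrt e}{\sqrt q+1}\,\mathrm{OPT}.$$

The ratios of the set in Theorem 4 and the policy in Theorem 5 are optimal up to absolute constants.

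**Theorem 6.** *Fix $q\ge2$ and $\varepsilon>0$. The following hold even for jointly submodular utilities.*

*(a) No deterministic algorithm with polynomially many oracle queries always finds a feasible set of worst-case utility at least $(1/q+\varepsilon)\,\mathrm{OPT}_1$, even with unit costs.*

*(b) No such algorithm always implements a feasible policy of worst-case utility at least $(1/\sqrt q+\varepsilon)\,\mathrm{OPT}$.*

*(c) For $q\ge3$ and explicitly given coverage utilities, no deterministic polynomial-time policy has ratio $1/\sqrt{q-1}+\varepsilon$, unless $\mathrm P=\mathrm{NP}$.*

Since $1/\sqrt{11}<\frac12(1-1/e)$, the better of the two greedy policies in [1] cannot be identified with polynomially many queries when $q\ge11$. Part (b) concerns guarantees that hold on every run. Tossing a coin between those two policies still gives a constant ratio in expectation.

## 5 Applications

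Both applications considered in [1] have jointly submodular utilities.

**Budgeted Adaptive Coverage:** A sensor at location $x$ in state $y$ covers a region, and $F(A)$ is the size of the union of the regions of the pairs in $A$. By Theorem 1(b), a placement fixed in advance secures a $1/q$ fraction of what any sequential placement secures. This includes non-modular costs, such as the weight of a spanning tree of the sensors. Theorems 2 and 6(c) already apply to this problem.

**Budgeted Pool-based Active Learning:** Given a prior $p_0$ on labelings, version space reduction extends to

$$F(A)=p_0\big[\{h':h'(x)\ne y\text{ for some }(x,y)\in A\}\big].$$

This is a coverage function, and $q$ is the number of labels. With binary labels and any query cost, one batch therefore secures half of the version space reduction that any sequential learner can guarantee.

## 6 Related Work

Guillory and Bilmes [3] introduced worst-case interactive submodular optimization in its covering form. There, binary search shows that feedback can save an unbounded factor in cost with only two states. Cuong et al. [2] studied maximization with uniform costs, and Cuong and Xu [1] with general costs. Tang [4] showed that the greedy guarantee can fail if only some realizations are possible; as in [1], we allow all of them. Yuan and Tang [5] obtained the factor $\frac12(1-1/e)$ for worst-case submodular utilities, again by taking the better of two policies. Theorem 6 applies to that choice too.

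For independent random states, the adaptivity gap is at most $e/(e-1)$ under matroid constraints [6] and at most $2$ under general probing constraints [7]. Hellerstein et al. [8] bound it by the inverse of the smallest state probability, which is close in spirit to Theorem 1(c). For adaptive submodular utilities with correlated states, a constant ratio can require $\Omega(\log n)$ batches [9]. In these works the states cannot react to the selected set.

The closest techniques come from online covering. Koufogiannakis and Young [10] give a $q$-competitive algorithm for covering with a submodular cost and $q$ variables per constraint, by spending equally on each variable. Equation (2) uses the same principle, and Theorem 1(b) is essentially their bound applied to a simulated policy. Their analysis evaluates the function on several states of one item at once, which pointwise submodularity does not permit. Our Lemma A.1 removes this requirement. Choosing items greedily against an online algorithm, as in Figure 1, is an idea from max-min covering [11, 12].

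Our utilities are the monotone $k$-submodular functions with $k=q$ [13]. The replacement argument in Lemma A.1 resembles those used to maximize such functions [13, 14]. Keeping a distribution small through basic solutions is due to Buchbinder and Feldman [15], and Oshima [16] applied it to $k$-submodular maximization. The example for Theorem 2 is modeled on Frankl–Rödl graphs [17] and on gadgets for hypergraph vertex cover [18]. The hidden functions in Theorem 6 adapt those of [19, 20].

## 7 Conclusion

We showed that feedback is worth a factor $\Theta(q)$ in worst-case pointwise submodular maximization, and that the best ratio of an efficient deterministic policy under modular costs is $\Theta(1/\sqrt q)$. Without joint submodularity, we do not know the exact gap within $[q,2q-1]$, or whether Theorem 3 holds. Theorem 1 covers the cost-sensitively submodular utilities of [1] when the cost is submodular, since they are then pointwise submodular. The gap for the rest of that class remains open.

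# Supplementary Material

## A Proof of Theorem 1

After $t$ steps of a simulation, write $L_t\triangleq g_1+\dots+g_t$ and $\mathcal D_t\triangleq\{(x_i,y_i):i\le t\}$. Let $\gamma\triangleq2-1/q$.

### A.1 Proof of Part (a)

**Lemma A.1.** *In a balanced simulation, for every realization $h$ and every partial realization $A$ with $X_A\cap S_t=\emptyset$,*

$$f(h|_{S_t})\ge L_t/q,\tag{A.1}$$

$$f(\mathcal D_t\cup A)\le\gamma L_t+\sum_{(x,y)\in A}m_t(x,y).\tag{A.2}$$

*Proof.* Let $e_i=(x_i,h(x_i))$. For every outcome of $R_t$,

$$f(h|_{S_t})\ge f(h\cap R_t)=\sum_{i=1}^t\mathbf 1\{e_i\in R_i\}\,f(e_i\mid h\cap R_{i-1})\ge\sum_{i=1}^t\mathbf 1\{e_i\in R_i\}\,f(e_i\mid R_{i-1}).$$

The first inequality is monotonicity. The second is pointwise submodularity, which applies because $R_{i-1}$ has no pair of $x_i$. Taking expectations and using (2) gives (A.1).

For (A.2), put $d_i=(x_i,y_i)$ and

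$$P_i\triangleq R_i\cup\{d_{i+1},\dots,d_t\}\cup A\qquad(0\le i\le t).$$

The three parts use disjoint sets of items, so $P_i$ is a partial realization. If $d_i\in R_i$, then $P_i=P_{i-1}$. Otherwise $R_{i-1}\subseteq P_{i-1}\setminus\{d_i\}\subseteq P_i$, and so

$$f(P_{i-1})=f(P_{i-1}\setminus\{d_i\})+f(d_i\mid P_{i-1}\setminus\{d_i\})\le f(P_i)+f(d_i\mid R_{i-1}).$$

By the choice of $y_i$, we have $\mathbb E f(d_i\mid R_{i-1})=g_i$. Together with (2), this gives

$$\mathbb E f(P_{i-1})-\mathbb E f(P_i)\le\mathbb E\big[f(d_i\mid R_{i-1})\,\mathbf 1\{d_i\notin R_i\}\big]=(1-1/q)\,g_i.$$

Summing over $i$ and using submodularity once more,

$$f(\mathcal D_t\cup A)\le(1-1/q)L_t+\mathbb E f(R_t\cup A)\le(1-1/q)L_t+\mathbb E f(R_t)+\sum_{(x,y)\in A}m_t(x,y).$$

Finally, summing (2) over $y$ and $i$ shows that $\mathbb E f(R_t)=L_t$. □

**Lemma A.2.** *A balanced simulation can always be continued by any new item. The distributions of the $R_i$ can be maintained in deterministic polynomial time.*

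*Proof.* Suppose $R_{i-1}$ takes values $B_1,\dots,B_s$ with probabilities $w_1,\dots,w_s$. Let $z_{j,y}$ be the probability that $R_{i-1}=B_j$ and $(x_i,y)$ is added. Let $z_{j,\bot}$ be the probability that $R_{i-1}=B_j$ and nothing is added. We need $z\ge0$ with

$$z_{j,\bot}+\sum_y z_{j,y}=w_j\quad(j\le s),\qquad\sum_j z_{j,y}\,f((x_i,y)\mid B_j)=g_i/q\quad(y\in\mathcal Y).$$

If $g_i=0$, adding nothing is a solution. Otherwise take $z_{j,y}=w_jg_i/(q\,m_{i-1}(x_i,y))$, which is at most $w_j/q$, and put the remaining mass on $\bot$.

The system is thus feasible and has $s+q$ equations. Linear programming finds a basic feasible solution, which has at most $s+q$ positive entries. Using it at each step, every $R_i$ takes at most $1+qn$ values.

Each system has polynomial dimension, and its matrix consists of zeros, ones and oracle values. Its right-hand side is linear in the $w_j$, with coefficients of polynomial length. By Cramer's rule, each step multiplies a common denominator of the probabilities by an integer of polynomial length. All numbers therefore keep polynomial length over $n$ steps. □

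Now run $\pi$ and answer its selections by a balanced simulation. Suppose it stops after $t$ items. Then $S_t=x^\pi_h$ for any $h\supseteq\mathcal D_t$, so $S_t$ is feasible. Lemma A.1 with $A=\emptyset$ gives

$$f_{\rm worst}(\pi)\le f(\mathcal D_t)\le\gamma L_t\le\gamma q\,f_{\rm worst}(S_t)=(2q-1)\,f_{\rm worst}(S_t).$$

### A.2 Proof of Part (b)

With an extension $F$, the set $R_i$ may contain several pairs of one item. Define $m_i$, $\mu_i$, $g_i$ and $y_i$ as before, with $F$ in place of $f$. To form $R_i$, always add $(x_i,y_i)$. Add each other pair $(x_i,y)$ with probability $g_i/m_{i-1}(x_i,y)$, independently of everything else, where $0/0=0$. We call this the *joint simulation*.

**Lemma A.3.** *In the joint simulation, for $h$ and $A$ as in Lemma A.1,*

$$f(h|_{S_t})\ge L_t,\qquad f(\mathcal D_t\cup A)\le qL_t+\sum_{(x,y)\in A}m_t(x,y).$$

*Proof.* Equation (2) now holds for $F$ with right-hand side $g_i$. The argument for (A.1) then gives the first inequality. By submodularity, $\mathbb E F(R_i)-\mathbb E F(R_{i-1})\le qg_i$. Since $\mathcal D_t\subseteq R_t$, we have $f(\mathcal D_t\cup A)\le\mathbb E F(R_t\cup A)$, and the second inequality follows. □

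Answering an optimal policy by the joint simulation gives a feasible set $S_t$ with $\mathrm{OPT}\le f(\mathcal D_t)\le qL_t\le q\,f_{\rm worst}(S_t)$.

### A.3 Proof of Part (c)

Let $v$ be the largest value of $\min_h\mathbb E f(S,h)$ over random feasible sets $S$. By the minimax theorem, there is a random realization $H$ with $\mathbb E f(H|_S)\le v$ for every feasible $S$.

Let $h^\circ(x)$ be a most likely value of $H(x)$, so that $\Pr[H(x)=h^\circ(x)]\ge1/q$. Let $S$ be the set selected by an optimal policy under $h^\circ$, and write $h^\circ|_S=\{e_1,\dots,e_t\}$. By monotonicity and submodularity,

$$v\ge\mathbb E f(H\cap h^\circ|_S)\ge\sum_{i=1}^t\Pr[e_i\in H]\,f(e_i\mid\{e_1,\dots,e_{i-1}\})\ge\frac{f(h^\circ|_S)}q\ge\frac{\mathrm{OPT}}q.$$

## B Proof of Theorem 2

Fix $\eta\in(0,1/2)$ and an integer $d>q^2/\eta^3$. Let $\mathcal Y=\mathbb Z_q$. The points are the elements of $\Omega=\mathbb Z_q^d$, with the Hamming distance. Write $M=q^d$, and let $\mathbf 1$ be the all-ones vector.

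An item is a tuple $(z_y)_{y\in\mathbb Z_q}$ of points for which some $u\in\Omega$ satisfies

$$\operatorname{dist}(z_y,\,u+y\mathbf 1)\le\eta d\qquad\text{for all }y.\tag{B.1}$$

In state $y$, the item covers the single point $z_y$. All costs are $1$, and $K=\lfloor(1-\eta)M\rfloor$.

**Lemma B.1.** *Every $U\subseteq\Omega$ with $|U|\ge\eta M$ contains all the points of some item.*

*Proof.* Let $u$ be uniform in $\Omega$ and let $\Delta=\operatorname{dist}(u,U)$. Changing one coordinate of $u$ changes $\Delta$ by at most $1$, so the Efron–Stein inequality gives $\operatorname{Var}\Delta\le d/2$. On the other hand,

$$\operatorname{Var}\Delta\ge\Pr[\Delta=0]\,(\mathbb E\Delta)^2\ge\eta\,(\mathbb E\Delta)^2.$$

By Markov's inequality, $\Pr[\Delta>\eta d]\le(2\eta^3d)^{-1/2}<1/q$. Each $u+y\mathbf 1$ is uniform, so for some $u$ all $q$ of these points are within distance $\eta d$ of $U$. Their nearest points in $U$ form an item. □

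**Adaptive policies.** While fewer than $K$ points are covered, Lemma B.1 provides an item whose points are all uncovered. This item has not been selected before, and it gains $1$ in every state. Hence $\mathrm{OPT}=K$.

**Batch policies.** Let $T_j$ be the set of points whose $j$-th coordinate is $0$. Say that an item *misses* $T_j$ if none of its points lies in $T_j$. Let $h_j$ be a realization under which every item that does not miss $T_j$ covers a point of $T_j$.

By (B.1), in all but at most $q\eta d$ coordinates, every $z_y$ agrees with $u+y\mathbf 1$. In such a coordinate, one of the $z_y$ has the value $0$. Thus each item misses $T_j$ for at most a $q\eta$ fraction of the indices $j$.

For any batch $B$, there is therefore a $j$ such that at most $q\eta|B|$ of its items miss $T_j$. Answer the batch according to $h_j$. The batches are disjoint, so these answers extend to a single realization. All but at most $q\eta K$ covered points lie in a union of at most $r$ of the sets $T_j$. Hence

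$$\mathrm{OPT}_r\le\big(1-(1-1/q)^r\big)M+q\eta K.$$

**Random sets.** For each feasible $S$, the average of $f(S,h_j)$ over $j$ is at most $M/q+q\eta K$. For a random $S$, the same bound then holds for $\mathbb E f(S,h_j)$ with some fixed $j$.

Both claims follow by taking $\eta$ small, since $M/K\to1$ as $\eta\to0$.

## C Proof of Theorem 3

We first give two bounds for modular costs, which are also used in Sections D and E. For $Z\subseteq\mathcal X$, define

$$C(Z)\triangleq\min_h\ \max_{T\subseteq Z,\ c(T)\le K}f(h|_T).$$

Let $C_0$ denote this value when $Z$ is the set of cheap items.

**Lemma C.1.** $\mathrm{OPT}\le C(\mathcal X)\le C_0+a$.

*Proof.* The first inequality holds because a feasible policy selects a feasible set under every realization. For the second, take a realization that attains $C_0$, and give every other item its state of least individual utility. A feasible set contains at most one item that is not cheap. By submodularity, that item adds at most $a$. □

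**Lemma C.2.** *Let $\mathcal D$ be a partial realization. For each $x\in Z\setminus X_{\mathcal D}$, fix a state $y(x)$ and a number $v(x)\ge0$. Suppose that every set $A$ of pairs $(x,y(x))$ satisfies $f(\mathcal D\cup A)\le\lambda+\sum_{x\in X_A}v(x)$. Then*

$$C(Z)\le\lambda+K\max_{x\in Z\setminus X_{\mathcal D}}\frac{v(x)}{c(x)},$$

*where an empty maximum is $0$.*

*Proof.* Let $h$ contain $\mathcal D$ and all the pairs $(x,y(x))$. For feasible $T\subseteq Z$, monotonicity gives $f(h|_T)\le\lambda+\sum_{x\in T\setminus X_{\mathcal D}}v(x)$. Now use $c(T)\le K$. □

If $C_0=0$, the best single item is optimal by Lemma C.1. Assume $C_0>0$, and consider the following policy on the cheap items.

Let $\mathcal D$ be the observation before a batch. The policy stops if $f(\mathcal D)\ge C_0/4$, if $c(X_{\mathcal D})>K/2$, or if it has used $r$ batches. Otherwise it starts a new joint simulation for $F(\cdot\mid\mathcal D)$ on the unselected cheap items. It keeps appending to the batch an item that maximizes $\mu_t(x)/c(x)$, as long as both of the following hold:

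- $L_t<C_0/(4q)$;
- the total cost of all batches, including the current one, is at most $K/2$.

Every item costs at most $K/2$, so the policy is feasible.

Whenever an item is to be appended, apply Lemma A.3, and then Lemma C.2 with the partial realization $\mathcal D\cup\mathcal D_t$ and $v=\mu_t$. This gives

$$C_0\le f(\mathcal D)+qL_t+K\max_x\frac{\mu_t(x)}{c(x)}<\frac{C_0}2+K\max_x\frac{\mu_t(x)}{c(x)}.$$

So an item is available, and the chosen one has $\mu_t(x)\ge C_0\,c(x)/(2K)$. By Lemma A.3, each batch gains at least its final value of $L_t$, whatever its true states are. After every batch we therefore have $f(\mathcal D)\ge C_0\,c(X_{\mathcal D})/(2K)$.

If the total cost ever exceeds $K/2$, or the first stopping rule applies, the utility is at least $C_0/4$. Otherwise all $r$ batches end with $L_t\ge C_0/(4q)$. With $\theta=\min\{1,r/q\}$, the utility is at least $\theta C_0/4$ in every case. Taking the better of this policy and the best single item, Lemma C.1 gives

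$$\mathrm{OPT}_r\ge\max\{a,\ \theta C_0/4\}\ge\theta\,(a+C_0)/5\ge\theta\,\mathrm{OPT}/5.$$

## D Proof of Theorem 4

We prove that for every $Z\subseteq\mathcal X$, the output $(S,\ell)$ satisfies

$$\ell\le f_{\rm worst}(S)\le C(Z)\le2.32\,(q+1)\,\ell.\tag{D.1}$$

The output is feasible by construction, so the theorem then follows from Lemmas A.2 and C.1.

The first inequality is (A.1), or is immediate if the single item is returned. The second holds because $S$ is a feasible subset of $Z$.

For the third, let $x_1,\dots,x_t$ be the items accepted in the loop, so that $L_t\le q\ell$. Put $G_i=C(Z)-\gamma L_i$. By (A.2) and Lemma C.2,

$$G_i\le K\max_{x\in Z\setminus S_i}\frac{\mu_i(x)}{c(x)}\qquad(0\le i\le t).$$

If $S_t=Z$, this gives $C(Z)\le\gamma L_t\le2q\ell$, and we are done.

Otherwise, let $x_{t+1}$ be the rejected item. Put $g_{t+1}=\mu_t(x_{t+1})$, and define $L_{t+1}$ and $G_{t+1}$ accordingly. The greedy rule gives $g_i\ge c(x_i)\,G_{i-1}/K$ for $1\le i\le t+1$. Since $G_i=G_{i-1}-\gamma g_i$ and $g_i\ge0$,

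$$\max\{G_i,0\}\le e^{-\gamma c(x_i)/K}\max\{G_{i-1},0\}.$$

These $t+1$ items cost more than $K$ in total, so $\gamma L_{t+1}\ge(1-e^{-\gamma})\,C(Z)$. By submodularity, $g_{t+1}\le f_{\rm worst}(\{x_{t+1}\})\le\ell$, and hence $L_{t+1}\le(q+1)\ell$. Finally,

$$\frac{\gamma}{1-e^{-\gamma}}\le\frac{2}{1-e^{-2}}<2.32,$$

which proves (D.1).

## E Proof of Theorem 5

Feasibility is immediate. The running time follows from Lemma A.2, as step 2 only needs to test $a^2\ge q\ell^2$.

We first show that $\pi_1$ on the cheap items obtains at least $(1-1/\sqrt e)\,C_0$ under every realization. While it has spent at most $K/2$, every remaining cheap item is affordable. Apply Lemma C.2 with $\lambda=f(\mathcal D)$ and $v(x)=\delta(x\mid\mathcal D)$. If no cheap item remains, then $f(\mathcal D)\ge C_0$. Otherwise the selected item $x$ gains at least

$$\delta(x\mid\mathcal D)\ge\frac{c(x)}K\big(C_0-f(\mathcal D)\big).$$

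Each such step multiplies the positive part of $C_0-f(\mathcal D)$ by at most $e^{-c(x)/K}$. Once more than $K/2$ has been spent, this quantity is at most $C_0/\sqrt e$, as claimed.

By (D.1), the estimate from step 1 satisfies $\ell\le C_0\le2.32(q+1)\ell$. There are two cases.

**Case $a<\sqrt q\,\ell$.** Lemma C.1 gives $\mathrm{OPT}\le C_0+a\le(\sqrt q+1)\,C_0$. The policy runs $\pi_1$, and the bound follows.

**Case $a\ge\sqrt q\,\ell$.** The policy obtains at least $a$. Since $q\ge2$,

$$\mathrm{OPT}\le\Big(1+\frac{2.32(q+1)}{\sqrt q}\Big)a\le(2.32\sqrt q+2.65)\,a\le2.54\,(\sqrt q+1)\,a.$$

The bound follows because $2.54<1/(1-1/\sqrt e)$.

## F Proof of Theorem 6

For parts (a) and (b), let $\eta>0$ be small, let $k$ be large, and put $\tau=\lceil(1/q+\eta)k\rceil$. For sets $A$ and $W$ of pairs, define

$$\phi_W(A)\triangleq|A\setminus W|+\min\{|A\cap W|,\ \tau\}.$$

This function is monotone and submodular in $A$. Let $h$ be a uniformly random realization, and let $\mathcal D$ be a fixed partial realization with at most $k$ pairs. Hoeffding's inequality gives

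$$\Pr\big[\,|\mathcal D\cap h|>\tau\,\big]\le e^{-2\eta^2k}.\tag{F.1}$$

Outside this event, $\phi_W(\mathcal D)=|\mathcal D|$ for every $W\subseteq h$.

### F.1 Proof of Part (a)

Take $k^2$ items of unit cost and $K=k$. Let $S$ be the output of the algorithm on $F_0(A)=\min\{k,|A|\}$. Choose $h$ and a $k$-element set $T\subseteq\mathcal X$ independently and uniformly. Define

$$F_1(A)=\min\{k,\ \phi_W(A)\},\qquad W=h|_{\mathcal X\setminus T}.$$

Both functions are monotone and submodular.

On a fixed query $\mathcal D$, they differ with probability at most $e^{-2\eta^2k}$. For $|\mathcal D|\le k$ this is (F.1). For larger $\mathcal D$, apply (F.1) to a fixed $k$-element subset and use monotonicity. Also, $\mathbb E|S\cap T|\le1$.

For large $k$, a union bound and Markov's inequality give $h$ and $T$ such that all queries made on $F_0$ have the same answers on $F_1$, and $|S\cap T|\le\eta k$. On $F_1$ the algorithm then outputs $S$, and

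$$f_{\rm worst}(S)\le F_1(h|_S)\le\tau+\eta k,\qquad f_{\rm worst}(T)=k.$$

Taking $\eta<\varepsilon/3$ proves the claim.

### F.2 Proof of Part (b)

Take $k$ items of cost $1$, one item $x_0$ of cost $k$, and $K=k$. Let $b=\lceil k/\sqrt q\,\rceil$. For a set $A$ of pairs, let $A'$ be its pairs of unit-cost items. Define the monotone submodular functions

$$F_0(A)=|A'|+b\,\mathbf 1\{A\ne A'\},\qquad F_h(A)=\phi_h(A')+b\,\mathbf 1\{A\ne A'\}.$$

Run the algorithm on $F_0$ until it first selects an item or stops. By (F.1) and a union bound, for large $k$ there is an $h$ such that all its queries so far have the same answers on $F_h$. It therefore makes the same first decision on both problems.

If it selects $x_0$ or stops, then on $F_0$ it obtains at most $b$, while $\mathrm{OPT}\ge k$. If it selects a unit-cost item, it can no longer afford $x_0$. On $F_h$ under the realization $h$, it then obtains at most $\tau$, while $\mathrm{OPT}\ge b$.

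Its ratio is thus at most $\max\{b/k,\ \tau/b\}$, which tends to $1/\sqrt q+\eta\sqrt q$ as $k\to\infty$. Taking $\eta<\varepsilon/\sqrt q$ proves the claim.

### F.3 Proof of Part (c)

We use the theorem of Dinur et al. [21] in its gap form. Fix $q\ge3$ and $1<\beta<q-1$. We are given a vertex-weighted hypergraph with nonempty edges of size at most $q$, and a number $w>0$. Let $w^*$ be the least weight of a vertex cover. Then it is NP-hard to distinguish $w^*\le w$ from $w^*\ge\beta w$.

Choose a rational $s$ with $1<s^2<q-1$ and $1/s<1/\sqrt{q-1}+\varepsilon$, and set $\beta=s^2$. Create a unit-cost item for each edge. Its states list the vertices of the edge, with repetition if needed, and each state covers its vertex. Let $K$ be the number of edges. Add an item $x_0$ of cost $K$ that covers a new point of weight $sw$ in every state.

The set of all edge items has worst-case utility exactly $w^*$, and no policy that avoids $x_0$ does better. Hence $\mathrm{OPT}=\max\{w^*,sw\}$. A policy with ratio above $1/s$ must begin with $x_0$ when $w^*\le w$, and must not when $w^*\ge s^2w$. Its first decision therefore solves the NP-hard problem.
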